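# Recovering Polyhedral Range Images under Occlusion: A Polynomial-Time Rate and a Nearly Matching Low-Degree Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A range image of $k$ opaque triangles has $O(k)$ parameters, but occlusion can cut it into order $k^2$ segments. We ask how accurately it can be recovered in polynomial time. The image has $n$ pixels, the triangles do not pass through one another, and their planes have coefficients of size at most $n$. The noise is independent and sub-Gaussian at unit scale, with unknown laws. Up to logarithmic factors, the minimax total squared error is $k$, and we give a polynomial-time estimator with error
$$\min\{k^2,\ k\,n^{1/4},\ \sqrt{kn}\}.$$
Under Gaussian noise, no estimator that is a polynomial of polylogarithmic degree improves on this by more than logarithmic factors, for any $k$. For $k=n^\kappa$, the planted clique hypothesis implies that our exponent is optimal among all polynomial-time estimators when $\kappa\le1/4$, and that the minimax exponent is unattainable in polynomial time for every $0<\kappa<1$. The main tool is a Hough-like scheme in which a pixel votes only on the patches currently visible from it.

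## 1 Introduction

Parametric image models are useful because many pixels share a few parameters. In a range image this sharing is not local. A wall seen through a fence appears as many separate segments, all on one plane and all bounded by the same few lines. With $k$ triangles there can be order $k^2$ segments. Fitting them separately costs order $k^2$ in total squared error, whereas an exhaustive search over scenes costs only about $k$. We study how much of this saving an efficient algorithm can obtain.

Our starting point is the work of Singh, Arora and Ahuja [1]. They fit planes under unknown noise with a kernel likelihood that pools the whole image and has the Hough transform as a limit. They then extract the planes one at a time and straighten the boundaries by geometric reasoning. Their theory concerns the local optimization step, and the reconstruction is assessed by experiment, as is usual for range images [2,3]. Risk bounds for efficient estimators have been based on partitions. Wedgelets [4] and platelets [5] pay for each leaf of a quadtree, and two parallel edges one pixel apart already force order $\sqrt n$ leaves. Chatterjee and Goswami [6] attain the minimax rate for rectangular partitions of the plane. Diakonikolas, Li and Voloshinov [7] obtain error about $\sqrt{kn}$ for $k$ disjoint rectangles in near-linear time. These bounds count pieces of the image, not the objects that produce them. A Bayesian observer for occlusion scenes has been derived for finite pixel sets [8]. Computational barriers are known for planted submatrices [9,10,11], and we use tools from that work. We know of no earlier sharp computational rate for a geometric image model with occlusion.

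This paper contributes the following. (A) We introduce *visibility voting*, which estimates the minimum of $k$ unknown functions from any finite dictionary, given independent, suitably centred noise. (B) For non-crossing triangles and sub-Gaussian noise, we combine it with a geometric argument to obtain the three-regime rate above. (C) For Gaussian noise, we prove a low-degree lower bound that matches all three regimes up to logarithms. We also prove a lower bound for all polynomial-time estimators under the planted clique hypothesis, which matches the exponent in the first regime.

Section 2 gives the model and the main theorem. Section 3 constructs the estimators, and Section 4 proves the lower bounds. Section 5 treats gross outliers, scenes without occlusion and unknown $k$.

## 2 Regression with Occlusion

The pixel set is $G=\{0,\dots,m-1\}^2$, where $m\ge2$ is a power of two. Put $n=m^2$ and $L=\log n$, and let $2\le k\le n$. The norm $\|\cdot\|$ is the unnormalized Euclidean norm on $\mathbb R^G$. The letters $C,c$ denote positive absolute constants.

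**Definition 1 (Polyhedral Scene Model)** *A patch is a closed triangle in $\mathbb R^2$ together with a depth function $g(t)=\theta_0+\theta_1t_1+\theta_2t_2$, where $|\theta_i|\le n$. We set $g=+\infty$ outside the triangle. Two patches cross if their difference takes both signs on the intersection of their triangles. The class $\mathcal S_k$ consists of the images*
$$I(t)=\min_j g_j(t),\qquad t\in G,$$
*formed by at most $k$ pairwise non-crossing patches whose triangles cover $G$. We observe*
$$Y(t)=I(t)+\epsilon(t),\tag{1}$$
*where the $\epsilon(t)$ are independent and $\mathbb Ee^{u\epsilon(t)}\le e^{u^2/2}$ for all real $u$. The risk of an estimator $\hat I$ is $\mathbb E\|\hat I-I\|^2$.*

Faces of solids that do not interpenetrate are non-crossing. No depth order is assumed, so patches may overlap cyclically. The noise laws are unknown and may vary between pixels. All finite depths on $G$ lie in $[-B,B]$, where $B=n^2$.

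Running times count elementary real operations at unit cost. These include exponentials and draws from explicit one-dimensional densities.

**Definition 2 (Planted Clique Hypothesis, cf. [9,10])** *Fix $0<\zeta<1/2$. In the random graph $G(v,1/2)$, plant a clique on $\lfloor v^{1/2-\zeta}\rfloor$ uniformly chosen vertices. The hypothesis is that, for every such $\zeta$, every randomized polynomial-time algorithm finds the clique with probability below $1/2$ for all large $v$.*

**Theorem 3 (Statistical and Computational Rates)** *Let $R=\min\{k^2,\,kn^{1/4},\,\sqrt{kn}\}$. The upper bounds below hold for all $I\in\mathcal S_k$ and all noise in (1). The lower bounds concern the worst-case risk over $\mathcal S_k$ under standard Gaussian noise.*

*(a) Some estimator has risk at most $CkL$, and every estimator has worst-case risk at least $ck$.*

*(b) An estimator computable from $Y$ and $k$ in time $n^{O(1)}$ has risk at most $CL^4R$.*

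*(c) If every pixel of $\hat I$ is a polynomial in $Y$ of degree at most $D$, then its worst-case risk is at least $cR/(L^6(D+1)^8)$.*

*(d) Assume the planted clique hypothesis. Fix $0<\kappa<1$ and $\zeta>0$, and put $k=\lceil n^\kappa\rceil$ and $\beta=\min\{2\kappa,(1+2\kappa)/3\}$. No randomized polynomial-time estimator has worst-case risk at most $n^{\beta-\zeta}$ for all large $n$.*

For $k=n^\kappa$, the exponents of $n$ are as follows.

| | $0<\kappa\le\frac14$ | $\frac14\le\kappa\le\frac12$ | $\frac12\le\kappa<1$ |
|---|---|---|---|
| Minimax risk | $\kappa$ | $\kappa$ | $\kappa$ |
| Our estimator, and the lower bound at polylogarithmic degree | $2\kappa$ | $\kappa+\frac14$ | $\frac{1+\kappa}2$ |
| Planted clique lower bound | $2\kappa$ | $\frac{1+2\kappa}3$ | $\frac{1+2\kappa}3$ |

## 3 Voting Estimators for Polyhedral Scenes

Let $\mathcal A$ be the family of subsets of $G$ cut out by intersections of four open or closed half-planes. It includes triangles, strips, $G$ and $\emptyset$. Half-planes cut out $O(n^2)$ subsets of $G$, so $\mathcal A$ can be listed in polynomial time.

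Let $\mathcal D$ consist of the functions that are affine on some $A\in\mathcal A$, with coefficients in $n^{-12}\mathbb Z\cap[-n,n]$, and equal $+\infty$ elsewhere. Its size is $M\le n^C$. Rounding the coefficients of $I\in\mathcal S_k$ gives an image $J$ such that
$$J\text{ is the minimum of at most }k\text{ members of }\mathcal D,\qquad \max_t|J(t)-I(t)|\le n^{-11}.\tag{2}$$
We construct one estimator for each of the three terms of $R$.

### 3.1 Estimation Segment by Segment

**Lemma 4** *Let $H\subset\mathbb R^G$ be a fixed finite set and $I'$ a fixed image. If a random $h\in H$ satisfies $\mathbb E[\|Y-h\|^2-\|Y-I'\|^2]\le1$, then*
$$\mathbb E\|h-I\|^2\le2\|I'-I\|^2+2+8\log|H|.$$

*Proof.* Put $u=h-I$. The hypothesis gives $\mathbb E[\|u\|^2-2\langle\epsilon,u\rangle]\le\|I'-I\|^2+1$. For each fixed $u$, we have $\mathbb E\exp\{(4\langle\epsilon,u\rangle-\|u\|^2)/8\}\le1$. Summing over $H$ and using Jensen's inequality gives $\mathbb E[4\langle\epsilon,u\rangle-\|u\|^2]\le8\log|H|$ for the random $u$. Add this to twice the first inequality. □

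*Proof of Theorem 3(a).* Apply Lemma 4, with $I'=J$, to least squares over the finite-valued minima of $k$ members of $\mathcal D$. For the lower bound, take a background at depth 1. Hide each of $k-1$ given pixels, independently with probability $1/2$, behind a small triangle at depth 0. Each such pixel contributes a constant to the Bayes risk. □

The next procedure is the greedy decision-list update of [12,13], applied to images.

**Theorem 5 (Greedy Overwriting)** *Suppose $G$ is partitioned into $N$ sets of $\mathcal A$, on each of which $I$ is affine with coefficients in $[-n,n]$. Start from $h_0=0$. Form $h_{i+1}$ by overwriting $h_i$ with a member of $\mathcal D$ wherever that member is finite, choosing the member that minimizes $\|Y-h_{i+1}\|^2$. After $T=\lceil5NL\rceil$ steps, $\mathbb E\|h_T-I\|^2\le CNL^2$.*

*Proof.* Round the coefficients on each set to obtain $I'$. Put $\Delta_i=\|Y-h_i\|^2-\|Y-I'\|^2$. Overwriting $h_i$ by $I'$ on one of the sets is an allowed move, and the gains of these $N$ moves sum to $\Delta_i$. Hence $\Delta_{i+1}\le(1-1/N)\Delta_i$. Since $\mathbb E\Delta_0\le\|I\|^2\le n^5$, we get $\mathbb E\Delta_T\le1$. There are at most $M^T$ possible outputs, so Lemma 4 applies. □

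Call the lines through the sides of the triangles the *side lines*. There are at most $3k$. Their vertical decomposition partitions the plane into $O(k^2)$ relatively open trapezoids, segments and points, each an intersection of at most four half-planes. On each part the covering patches are fixed, and they are ordered by depth because they do not cross. Thus Theorem 5 applies with $N=Ck^2$ and gives
$$\text{risk}\le Ck^2L^2.\tag{3}$$

### 3.2 Visibility Voting

In this subsection $\mathcal D$ may be any set of $M$ functions from $G$ to $[-B,B]\cup\{+\infty\}$. Let $J$ be a finite-valued minimum of at most $k$ of them, which we call the *true* members, and let $Y=J+\epsilon$.

Put $\psi(u)=\max\{-1,\min\{1,u/2\}\}$. Here we assume only that the $\epsilon(t)$ are independent and that, for some $0<\alpha\le1/2$, all $t$ and all real $e$,
$$\alpha\min\{|e|,1\}\le\operatorname{sign}(e)\,\mathbb E\psi(e+\epsilon(t))\le\min\{|e|,1\}.\tag{4}$$
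By continuity this implies $\mathbb E\psi(\epsilon(t))=0$. Condition (4) holds with $\alpha=1/2$ for mean-zero noise bounded by 1. Indeed, the expectation is then $e/2$ for $|e|\le1$, and it is monotone in $e$.

A pixel whose depth is smaller than that of a patch gives no evidence against the patch, because the patch may be hidden there. We therefore update only the patches on or in front of the current estimate. The same visibility principle underlies space carving [14]. The update itself is modelled on Littlestone's Winnow [15].

**Definition 6 (Visibility Voting)** *Give each $g\in\mathcal D$ the weight $w_g=1/M$, and put $\gamma=\alpha/20$. Visit the pixels in raster order. At pixel $t$, choose a rate $\eta_t\in[0,1/2]$ depending only on earlier pixels, and do the following.*

*(1) Let $h(t)$ be the least real $u$ with $\sum_{g(t)\le u}w_g\ge1$. Put $x_g=1$ if $g(t)<h(t)$ and $x_g=0$ if $g(t)>h(t)$. Give the ties a common value $x_g\in[0,1]$ so that $\sum_gx_gw_g=1$. If no such $u$ exists, put $h(t)=B+1$ and $x_g=\mathbf 1\{g(t)<\infty\}$.*

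*(2) Put $\psi_t=\psi(Y(t)-h(t))$. For each $g$ with $x_g>0$, put $d_g=\min\{h(t)-g(t),1\}$ and multiply $w_g$ by $e^{-x_g\ell_g}$, where*
$$\ell_g=(\eta_t+\gamma d_g)\psi_t+\tfrac12\alpha\gamma d_g^2 .$$

Let $\mu_t$ be the conditional mean of $\psi_t$ given the earlier pixels, and let $\mu_t^-=\max\{-\mu_t,0\}$. The value $h(t)$ is fixed before $Y(t)$ is read. So by (4), $\mu_t$ has the sign of $J(t)-h(t)$, and
$$\alpha\min\{|J(t)-h(t)|,1\}\le|\mu_t|\le\min\{|J(t)-h(t)|,1\}.\tag{5}$$

**Theorem 7 (Voting Inequality)** *Under (4), with $\lambda=4/\alpha$,*
$$\mathbb E\sum_t\Big(\eta_t|\mu_t|+\tfrac1{20}(\mu_t^-)^2\Big)\le1+\lambda k\log(\lambda M)+2\,\mathbb E\sum_t\eta_t^2 .$$

*Proof.* Let $W=\sum_gw_g$ and $\Lambda=\sum_{g\text{ true}}\log w_g$. Consider one pixel, condition on the earlier ones, and drop the subscript $t$.

We have $|\ell_g|\le\eta+\frac32\gamma d_g\le1$. Therefore $e^{-x_g\ell_g}-1\le x_g(-\ell_g+\ell_g^2)$ and $\ell_g^2\le2\eta^2+\frac14\alpha\gamma d_g^2$. It follows that
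$$\mathbb E[-\ell_g+\ell_g^2]\le-\eta\mu+2\eta^2+\gamma\big(d_g\mu^--\tfrac14\alpha d_g^2\big)\le-\eta\mu+2\eta^2+\tfrac1{20}(\mu^-)^2 .$$
The sum $\sum_gx_gw_g$ equals 1 unless $h(t)=B+1$. In that case it is below 1 and $\mu\le0$, so the right side above is nonnegative. In both cases the increment of $W$ satisfies
$$\mathbb E\,\Delta W\le-\eta\mu+2\eta^2+\tfrac1{20}(\mu^-)^2.\tag{6}$$

Now let $g$ be true, with $x_g>0$. Then $J(t)\le g(t)\le h(t)$, so (5) gives $\mu\le0$ and $\alpha d_g\le\mu^-$. Hence
$$\mathbb E[-\ell_g]\ge\eta\mu^-+\tfrac12\gamma d_g\mu^-\ge0 .$$
If $\mu<0$, a true member attaining $J(t)$ has $x_g=1$ and, by (5), $d_g\ge\mu^-$. Thus in all cases
$$\mathbb E\,\Delta\Lambda\ge\eta\mu^-+\tfrac12\gamma(\mu^-)^2.\tag{7}$$

Put $\Phi=W-\lambda\Lambda$. Since $\lambda\ge2$ and $\lambda\gamma/2=1/10$, inequalities (6) and (7) give
$$\mathbb E\,\Delta\Phi\le-\eta|\mu|-\tfrac1{20}(\mu^-)^2+2\eta^2 .$$
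Initially $\Phi\le1+\lambda k\log M$. At all times $\Phi\ge-\lambda k\log\lambda$, because $w-\lambda\log w\ge-\lambda\log\lambda$ for $w>0$. Summing over the pixels proves the claim. □

The term $(\mu_t^-)^2$ is not multiplied by the rate. Errors that place the estimate behind the true surface are therefore controlled much more strongly than errors in front of it. We use this in Section 3.3.

**Normalization.** To apply Theorem 7 to model (1), we reduce to bounded noise. Choose $\tau=C\sqrt L$ so that $\mathbb P(|\epsilon(t)|>\tau-1)\le n^{-22}$. With $J$ as in (2), put
$$\xi=I-J+\epsilon\,\mathbf 1\{|\epsilon|\le\tau-1\}.$$
At each pixel $|\xi|\le\tau$, and $|\mathbb E\xi|\le2n^{-11}$ by Cauchy–Schwarz. Independently replace $\xi$ by $-\tau\operatorname{sign}(\mathbb E\xi)$ with probability $|\mathbb E\xi|/(\tau+|\mathbb E\xi|)$. The resulting noise $\xi'$ is independent, has mean zero and is bounded by $\tau$. Moreover, $Y=J+\xi'$ except with probability $3n^{-10}$.

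We clip every final output to $[-B,B]$. Its loss is then at most $4n^5$, so events of probability $O(n^{-5})$ add only $O(1)$ to the risk. Now divide the data and the dictionary by $\tau$. For the rest of Section 3 we may thus assume (2) and
$$Y=J+\epsilon,\qquad\mathbb E\epsilon(t)=0,\qquad|\epsilon(t)|\le1,\qquad\alpha=\tfrac12,\tag{8}$$
at the price of a factor $\tau^2\le CL$ in the risk.

Let $\hat h(t)$ be the point of $[Y(t)-1,Y(t)+1]$ nearest to $h(t)$. This interval contains $J(t)$, so
$$|\hat h(t)-J(t)|\le\min\{|h(t)-J(t)|,2\}\le4|\mu_t|.\tag{9}$$
In particular $\|\hat h-J\|^2\le8\sum_t|\mu_t|$. With the constant rate $\eta_t=\frac12\sqrt{k/n}$, Theorem 7 bounds the expectation of this by $CL\sqrt{kn}$. In the original model,
$$\text{risk}\le CL^2\sqrt{kn}.\tag{10}$$

### 3.3 Voting near Unknown Edges

Only $O(km)$ pixels are adjacent to side lines. If we knew them, voting on them alone would give error about $\sqrt{k\cdot km}=kn^{1/4}$ there. Since we do not, we let every set in $\mathcal A$ bid for a larger rate on its pixels. The bids are updated like the weights of sleeping experts [16].

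**Definition 8 (Adaptive Rates at Scale $s$)** *For $2\le s\le m$, put $\eta=1/(8\sqrt{ms})$. Give each $A\in\mathcal A$ the stake $u_A=1/|\mathcal A|$. At pixel $t$, let $\sigma_t=\sum_{A\ni t}u_A$ and vote with rate $\eta_t=\eta\min\{\sigma_t,1\}$. Call $t$ quiet if $\sigma_t<1$, and busy otherwise. After the vote, multiply the stake of each $A\ni t$ by $1+\eta\psi_t-4\eta^2$ if $t$ is quiet, and by $1-4\eta^2$ if it is busy. Let $\hat h_s$ be the resulting estimate in (9).*

The stakes will control signed errors on strips. To control absolute errors as well, we need strips that overlap little. The next lemma combines a Vitali selection with Córdoba's count of pairwise intersections [17].

**Lemma 9** *For any $K$ lines, there are at most $K$ sets $A_i\in\mathcal A$ that cover all pixels within distance $2s$ of the lines and satisfy*
$$\sum_i|A_i|\le\Big\|\sum_i\mathbf 1_{A_i}\Big\|^2\le CKmsL .$$

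*Proof.* The first inequality always holds. If $Ks>m$, take the single set $G$. Otherwise, treat steep and shallow lines separately, exchanging the coordinates for the steep ones. We may then assume that the lines are graphs $y=f_i(x)$ with slopes in $[-1,1]$. Put
$$\operatorname{dist}(i,j)=s^{-1}\max_{0\le x\le m}|f_i(x)-f_j(x)|.$$
Let $r_i$ be the largest integer $r\ge1$ for which the closed ball of radius $r$ about $i$ contains at least $r$ indices.

Scan the indices in nonincreasing order of $r_i$. Keep $i$ if $\operatorname{dist}(i,j)>r_i+r_j$ for every $j$ already kept. The kept balls are disjoint, so their radii sum to at most $K$. Every index is within $2r_j$ of some kept $j$. Hence the required pixels are covered by the strips
$$A_j=\{t\in G:|t_2-f_j(t_1)|\le5r_js\},\qquad j\text{ kept}.$$
The strip $A_j$ has at most $11r_js$ pixels in each column.

Fix a kept $i$. For $\rho=r_i,2r_i,4r_i,\dots$, consider the kept $j$ with $r_j\le r_i$ and $\rho<\operatorname{dist}(i,j)\le2\rho$. Their balls lie in the ball of radius $3\rho$ about $i$. By maximality of $r_i$, their radii sum to at most $\min\{3\rho,K\}$.

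A column meeting $A_i\cap A_j$ satisfies $|f_i-f_j|\le10r_is$. If such a column exists and $\rho\ge20r_i$, the slope of $f_i-f_j$ has magnitude at least $\rho s/(2m)$. So there are at most $40mr_i/\rho+1$ such columns. This bound is trivial when $\rho<20r_i$. Including $j=i$, and using $Ks\le m$, we obtain
$$\sum_{j:\,r_j\le r_i}|A_i\cap A_j|\le11msr_i+440\,msr_i\sum_\rho\min\{3,K/\rho\}+11Ks\le Cmsr_iL .$$
Summing over the kept $i$ and doubling finishes the proof. □

**Theorem 10 (Error near Lines)** *Assume (2) and (8), and let $K\ge k$. Then*
$$\mathbb E\max_S\sum_{t\in S}|\hat h_s(t)-I(t)|\le CKL\sqrt{ms},$$
*where $S$ ranges over all pixel sets lying within distance $2s$ of a union of $K$ lines.*

*Proof.* The total stake starts at 1 and stays positive. It changes by $\eta_t\psi_t-4\eta\eta_t$ at a quiet pixel, and by at most $-4\eta\eta_t$ at a busy one. Since $\eta_t\le\eta$,
$$4\,\mathbb E\sum_t\eta_t^2\le1+\mathbb E\sum_t\eta_t|\mu_t| .$$
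Substituting this in Theorem 7 gives
$$\mathbb E\sum_t\eta_t|\mu_t|+\mathbb E\|\mu^-\|^2\le CkL.\tag{11}$$

Write $A^\circ$ for the quiet pixels of $A$. A stake can increase only while it is below 1, so $u_A\le2$ always. Each multiplier has the form $1+y$ with $|y|\le\frac32\eta$, and then $\log(1+y)\ge y-3\eta^2$. Therefore
$$\eta\sum_{t\in A^\circ}\psi_t\le\log(2|\mathcal A|)+7\eta^2|A| .$$
Define
$$Z=\max_{A\in\mathcal A}\Big[\eta\sum_{t\in A^\circ}(\mu_t-\psi_t)-\tfrac12\eta^2|A|\Big]\ge0 .$$
Whether $t$ is quiet is decided before $Y(t)$ is read, and $|\psi_t|\le1$. By Hoeffding's lemma, applied conditionally, the exponential of each bracket has mean at most 1. Hence $\mathbb EZ\le\log|\mathcal A|\le CL$. Combining the last two displays gives, for all $A$ at once,
$$\sum_{t\in A^\circ}\mu_t\le(Z+CL)/\eta+8\eta|A|.\tag{12}$$

Cover $S$ using Lemma 9. On busy pixels use $\eta_t=\eta$. On quiet pixels use $|\mu_t|=\mu_t+2\mu_t^-$. Then (12) and Cauchy–Schwarz give
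$$\sum_{t\in S}|\mu_t|\le\frac1\eta\sum_{t\in G}\eta_t|\mu_t|+\frac{K(Z+CL)}\eta+C\eta KmsL+C\sqrt{KmsL}\,\|\mu^-\| .$$
The right side does not depend on $S$. By (11), its mean is at most $CKL\sqrt{ms}$. Now apply (9) and (2). □

### 3.4 Combining the Scales

We use a discrete form of Alpert's multiwavelets [18]. For a dyadic square $Q$ of side $s\ge2$, let $W_Q$ be the orthogonal projection onto the images that are supported in $Q$, affine on each quarter of $Q$, and orthogonal to the affine functions on $Q$. Let $P$ project onto the globally affine images. These projections are mutually orthogonal and sum to the identity, and each has rank at most 9.

The affine functions on a quarter of $Q$ have an orthonormal basis bounded by $C/s$. Hence
$$\|W_Qu\|\le\frac Cs\sum_{t\in Q}|u(t)|.\tag{13}$$
Say that a line *hits* $Q$ if it meets the convex hull of $Q$. If no side line hits $Q$, then $I$ is affine on $Q$ by non-crossing, and $W_QI=0$.

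For each $s=2,4,\dots,m$, the estimator treats the squares of side $s$ as follows.

1. Compute $\hat h_s$, and give each $Q$ the mass $\|W_Q\hat h_s\|$.
2. Choose $K=\lceil9kL\rceil$ lines in succession, each maximizing the mass of the squares that it is the first to hit.
3. Put $v_Q=W_Q\hat h_s$ if $Q$ has been hit, and $v_Q=0$ otherwise.
4. Let $\hat v_Q$ be the point nearest to $v_Q$ in the ball of radius $\tau'=C\sqrt L$ about $W_QY$.

The output is $\hat I=PY+\sum_Q\hat v_Q$, summed over all scales and then clipped. The squares hit by a line are determined by its position relative to the pixels. There are polynomially many such positions, so step 2 takes polynomial time.

**Theorem 11 (Multiscale Voting)** *For $I\in\mathcal S_k$, under (2) and (8), we have $\mathbb E\|\hat I-I\|^2\le CL^{5/2}kn^{1/4}$.*

*Proof.* Fix $s$. Let $E_s$ be the maximum, over all choices of $K$ lines, of the sum of $\|W_Q(\hat h_s-I)\|$ over the squares they hit. Pixels of these squares are within $2s$ of the lines. By (13) and Theorem 10,
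$$\mathbb EE_s\le CkL^2\sqrt{m/s}.\tag{14}$$

Let $F_i$ be the sum of $\|W_QI\|$ over the squares not hit by the first $i$ chosen lines. Among these squares, those hit by side lines have total mass at least $F_i-E_s$. The next chosen line therefore gains mass at least $(F_i-E_s)/(3k)$. Let $b_i$ be the sum of $\|W_Q(\hat h_s-I)\|$ over the squares it newly hits. Then
$$F_{i+1}-E_s\le\Big(1-\frac1{3k}\Big)(F_i-E_s)+b_i,\qquad\sum_ib_i\le E_s .$$
Since $F_0\le\sqrt n\,\|I\|\le n^3$, we get $F_K\le2E_s+1$. Thus
$$\sum_Q\|v_Q-W_QI\|\le3E_s+1 .$$

By Hoeffding's inequality, $\|W_Q(Y-I)\|\le\tau'$ for all squares of all sides, except with probability $n^{-5}$. On this event,
$$\|\hat v_Q-W_QI\|\le\min\{\|v_Q-W_QI\|,\,2\tau'\}.$$
Also, $\hat v_Q$ lies in the range of $W_Q$. So scale $s$ contributes at most $2\tau'(3E_s+1)$ to the squared error. Sum (14) over the dyadic $s$, and note that $\mathbb E\|P(Y-I)\|^2\le4$. □

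*Proof of Theorem 3(b).* Undoing the normalization, Theorem 11 gives risk at most $CL^{7/2}kn^{1/4}$. Use this estimator, that of (3), or that of (10), according to which term of $R$ is smallest. □

## 4 Computational Lower Bounds

The hard scenes consist of bars in front of a flat background. The background is visible only where gaps in several families of bars line up. The depth contrast is below the noise level, so the lower bounds do not rely on large depths.

### 4.1 Low-Degree Estimators

We use the following published result, in which $\operatorname{cum}$ denotes the joint cumulant.

**Theorem 12 (Schramm and Wein [11], Fact 1.1, Theorem 2.2 and Section 2.5)** *Let $I$ be a bounded random vector, and let $Y$ be $I$ plus independent standard Gaussian noise. For every coordinate $t^0$ and every polynomial $f$ of degree at most $D$,*
$$\mathbb E\big(f(Y)-I(t^0)\big)^2\ge\mathbb EI(t^0)^2-\sum_{q=0}^D\frac1{q!}\sum_{t^1,\dots,t^q}\operatorname{cum}\big(I(t^0),\dots,I(t^q)\big)^2 .$$

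Recall that
$$\operatorname{cum}(X_0,\dots,X_q)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{S\in\pi}\mathbb E\prod_{i\in S}X_i,\tag{15}$$
where $\pi$ runs over the partitions of $\{0,\dots,q\}$. The cumulant vanishes if the variables split into two independent nonempty groups.

**Definition 13 (Random Screen)** *Let $a\ge b\ge1$ be integers. Put $r=2+\lceil\log_4(a/b)\rceil$ and $v=(r+1)b$. A screen occupies an $av\times av$ block of pixels, with local coordinates starting at 0, in front of a background at depth $\delta$.*

*Draw independent variables $U_x,V_y$, uniform on $\{0,\dots,b-1\}$, for $0\le x,y<a$. Independently draw fair bits $Z_{j,z}$ for $1\le j\le r$ and $0\le z<(r+1)a$. Within the block, place bars at depth 0 that cover:*

- *every column other than the columns $vx+U_x$;*
- *every row other than the rows $vy+V_y$;*
- *the band $\lfloor(t_1+jt_2)/v\rfloor=z$, whenever $Z_{j,z}=0$.*

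Consecutive covered columns form one bar, and so do consecutive covered rows. Each bar is a convex polygon with at most six sides. A screen thus uses at most $Cr^2a$ patches. They are coplanar, so they do not cross.

Call $t=(vx+x',vy+y')$ *active* if $0\le x',y'<b$, and call $(x,y)$ its *cell*. The other pixels of the block always have depth 0. An active pixel has $x'+jy'<v$ for all $j\le r$, so
$$I(t)=\delta\,\mathbf 1\{U_x=x',\ V_y=y'\}\prod_{j=1}^rZ_{j,\,x+jy}.\tag{16}$$
This is nonzero with probability $p=b^{-2}2^{-r}\le1/4$.

**Lemma 14** *Place independent screens on disjoint blocks, with $\delta^{-2}=8(r+2)^2(D+1)^8$, and add standard Gaussian noise. At every active pixel $t^0$, every polynomial of degree at most $D$ has mean squared error at least $\delta^2p/2$.*

*Proof.* In Theorem 12, only tuples $t^1,\dots,t^q$ of active pixels in the block of $t^0$ contribute. Let $c_i$ be the cell of $t^i$. Consider the $r+2$ pairwise non-proportional linear forms
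$$x,\qquad y,\qquad\chi_j=x+jy\quad(1\le j\le r).$$
Join $i$ and $i'$ if one of these forms agrees at $c_i$ and $c_{i'}$. By (16), the cumulant vanishes unless this graph on $\{0,\dots,q\}$ is connected. We assume from now on that it is.

Let $\nu_x+1$ and $\nu_y+1$ be the numbers of distinct pixel columns and rows among $t^0,\dots,t^q$. Put $\nu=\nu_x+\nu_y$. Let $\nu_j+1$ be the number of distinct values $\chi_j(c_i)$. In any nonzero product of moments in (15), each distinct column and row contributes at least one factor $1/b$, and each distinct bit at least one factor $1/2$. The coefficients in (15) have absolute sum at most $(q+1)^{q+1}$. Hence
$$|\operatorname{cum}|\le(q+1)^{q+1}\delta^{q+1}\,p\,b^{-\nu}\,2^{-\sum_j\nu_j}.\tag{17}$$

Next we bound the degrees of freedom of the configuration. Let $\mathcal V$ be the vector space of all $(z_0,\dots,z_q)\in(\mathbb R^2)^{q+1}$ such that $z_0=0$ and, for each of the $r+2$ forms $\chi$,
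$$\chi(z_i)=\chi(z_{i'})\quad\text{whenever}\quad\chi(c_i)=\chi(c_{i'}).$$
We claim that $d=\dim\mathcal V$ satisfies
$$\nu\ge d,\qquad\sum_{j=1}^r\nu_j\ge(r-1)d.\tag{18}$$

An element of $\mathcal V$ is determined by one number for each pixel column and row other than those of $t^0$. This gives the first inequality.

For the second, take a spanning tree and label each edge $e=ii'$ by a form that agrees at $c_i$ and $c_{i'}$. On $\mathcal V$ we have $z_i-z_{i'}=\phi_e(z)u_e$, where $u_e$ spans the kernel of the label and $\phi_e$ is a linear functional. The values $\phi_e(z)$ determine $z$, so some $d$ of these functionals form a basis of the dual of $\mathcal V$. Suppose $d_j$ of them have label $\chi_j$. The functionals $z\mapsto\chi_j(z_i)$ span a space of dimension at most $\nu_j$. This space contains $\chi_j(u_e)\phi_e$ for every edge, and $\chi_j(u_e)\ne0$ unless $e$ has label $\chi_j$. Hence $\nu_j\ge d-d_j$. Summing over $j$ proves (18).

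Define the *type* of a tuple to be its partition by pixel columns, its partition by pixel rows, and its space $\mathcal V$. Each partition has at most $(q+1)^q$ possibilities. Given $z_0=0$, the space is defined by $2q$ equations, possibly trivial, from a list of $(r+2)(q+1)^2$. So there are at most $(r+2)^{2q}(q+1)^{6q}$ types.

A type contains at most $a^db^\nu$ tuples. Indeed, $(c_i-c_0)_i\in\mathcal V$ is determined by some $d$ of its coordinates, each taking at most $a$ values. Each column or row other than those of $t^0$ then has at most $b$ possible offsets.

By (18) and the choice of $r$,
$$a^db^\nu\cdot b^{-2\nu}4^{-\sum_j\nu_j}\le\Big(\frac a{b\,4^{r-1}}\Big)^d\le1 .$$
Square (17), sum over tuples, and use $(q+1)^2\le4^q$. The sum in Theorem 12 is then at most
$$\delta^2p^2\sum_{q=0}^D\big[4\delta^2(r+2)^2(q+1)^8\big]^q\le2\delta^2p^2 .$$
Since $\mathbb EI(t^0)^2=\delta^2p$ and $p\le1/4$, the lemma follows. □

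*Proof of Theorem 3(c).* A screen has $a^2b^2$ active pixels. By Lemma 14, it forces an average risk of at least
$$\tfrac12\delta^2a^22^{-r}\ge\tfrac1{16}\delta^2a\sqrt{ab}.\tag{19}$$
Choose $\Gamma=CL$ so that, whenever $a\le m$, a screen has side at most $\Gamma ab$ and uses at most $\Gamma^2a$ patches, counting one for the background. Put $k'=k/\Gamma^2$ and $m'=m/\Gamma$.

If $k'<1$, then $R\le\Gamma^2k$ and part (a) suffices. Otherwise $1\le k'\le m'^2$. Use an $N\times N$ array of screens with the following parameters.

| Range | $a$ | $b$ | $N$ |
|---|---|---|---|
| $k'\le\sqrt{m'}$ | $\lfloor k'\rfloor$ | $\lfloor k'\rfloor$ | $1$ |
| $\sqrt{m'}<k'\le m'$ | $\lfloor k'\rfloor$ | $\lfloor m'/k'\rfloor$ | $1$ |
| $m'<k'$ | $\lfloor m'^2/k'\rfloor$ | $1$ | $\lfloor k'/m'\rfloor$ |

In each case $Nab\le m'$ and $N^2a\le k'$, so every realization lies in $\mathcal S_k$. Also
$$N^2a\sqrt{ab}\ge c\min\{k'^2,\ k'\sqrt{m'},\ m'\sqrt{k'}\}\ge cR/\Gamma^4 .$$
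Finally, $\delta^2\ge c/(L^2(D+1)^8)$. The worst-case risk is at least the average risk, so (19) gives the result. □

### 4.2 All Polynomial-Time Estimators

*Proof of Theorem 3(d).* Suppose such an estimator exists. We may assume $\zeta<1$. Let $z$ be the largest power of two not exceeding $\min\{k^2,(n/k)^{2/3}\}$. This minimum is at most $m$. Use $N$ disjoint blocks of side $z$, where $N=1$ if $\kappa\le1/4$ and $N=(m/z)^2$ otherwise. Then $z$ grows as a power of $n$, and
$$N\sqrt z\asymp k,\qquad Nz\asymp n^\beta .$$

Take a planted clique instance with $2z$ vertices and clique size $\omega=\lfloor(2z)^{(1-\zeta)/2}\rfloor$. Split the vertices into two fixed halves, which meet the clique in sets $S$ and $T$. Given $S$ and $T$, the adjacency matrix between the halves equals 1 on $S\times T$ and consists of independent fair bits elsewhere.

We convert the bits to Gaussians as in [9,10]. Let $\varphi_u$ be the $N(u,1)$ density, and put $\delta=c/\sqrt L$. For small $c$, the set $\{\varphi_\delta\le\frac32\varphi_0\}$ has $\varphi_\delta$-probability at least $1-n^{-2}$. Let $p_1$ be $\varphi_\delta$ conditioned on this set. Then $p_0=2\varphi_0-p_1$ is also a density. Replace each bit $i$ by an independent draw from $p_i$. Given $S$ and $T$, the result is within total variation $1/n$ of $\delta\mathbf 1_{S\times T}$ plus standard Gaussian noise. We may therefore analyse this Gaussian version.

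Put the result in a uniformly chosen block. Fill the other blocks with independent simulated instances, and any remaining pixels with a noisy background at depth $\delta$. The image $\delta\mathbf 1_{S\times T}$ is produced by at most $\omega+2$ horizontal and vertical bars at depth 0. The whole scene has $O(N\omega)=o(k)$ patches, so it lies in $\mathcal S_k$ for large $n$.

The blocks are independent and identically distributed. Hence the expected squared error on the chosen block is at most
$$n^{\beta-\zeta}/N=O(zn^{-\zeta})=o(\delta^2\omega^2),$$
where we used $\omega^2\asymp z^{1-\zeta}\ge zn^{-\zeta/2}$. By Markov's inequality, with probability $1-o(1)$, thresholding the estimate at $\delta/2$ mislabels $o(\omega^2)$ pixels of this block.

Standard tail and union bounds give three further facts with probability $1-o(1)$. Both $S$ and $T$ have at least $\omega/3$ elements. Every vertex outside the clique has at most $0.6|T|$ neighbours in $T$. The planted clique is the only clique of size $\omega$.

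Some thresholded row indexed by $S$ is then a set $T'$ with $|T'\triangle T|=o(\omega)$. The vertices with at least $0.8|T'|$ neighbours in $T'$ are exactly the clique. Trying every row, and checking each candidate, finds the clique with probability $1-o(1)$. This contradicts the hypothesis. □

## 5 Applications

**(A1) Gross outliers.** Visibility voting needs no tail condition on the noise. Suppose the $\epsilon(t)$ are independent and symmetric, with $\mathbb P(|\epsilon(t)|\le1)\ge2\alpha$ for a known $\alpha$. The function $e\mapsto\mathbb E\psi(e+\epsilon(t))$ is odd, nondecreasing, $\frac12$-Lipschitz and bounded by 1. On $[0,1]$ it is at least $\alpha e$. So (4) holds.

Let $J$ be any finite-valued minimum of $k$ members of a dictionary as in Section 3.2. Crossing is allowed here. Theorem 7, with $\eta_t=\frac12\sqrt{k/n}$, and (5) give
$$\mathbb E\sum_t\min\{|h(t)-J(t)|,1\}\le C\alpha^{-2}\sqrt{kn}\,\log(4M/\alpha).$$
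Thus the inliers may be a small minority of the pixels, which is the kind of robustness sought in [1].

**(A2) Surfaces without occlusion.** Suppose the $k$ triangles form a triangulation. Their interiors, open edges and vertices partition $G$ into at most $7k$ sets of $\mathcal A$. Theorem 5 then gives risk $CkL^2$ in polynomial time, however thin the triangles are. The polynomial gap in Theorem 3 is therefore due to occlusion.

**(A3) An unknown number of patches.** With standard Gaussian noise, $k$ need not be supplied. Draw an independent standard Gaussian image $Z$. Then $(Y+Z)/\sqrt2$ and $(Y-Z)/\sqrt2$ are independent observations of $I/\sqrt2\in\mathcal S_k$. Run the estimator on the first for $k=2,4,\dots,n$, and choose among the outputs by least squares on the second. Doubling $k$ multiplies $R$ by at most 4. So Lemma 4, applied conditionally on the first observation, gives risk $CL^4R$ for all $k$ at once.

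## 6 Conclusions

For $k$ non-crossing triangles under independent sub-Gaussian noise, we attained error $\min\{k^2,kn^{1/4},\sqrt{kn}\}$ in polynomial time, against a minimax error of $k$, both up to logarithms. Under the planted clique hypothesis, pooling information across segments cannot improve the worst-case exponent of an efficient estimator when $k\le n^{1/4}$. For larger $k$ it does improve it, through visibility voting.

For $k>n^{1/4}$, our matching lower bound covers low-degree polynomial estimators only. The planted clique reduction gives a polynomial gap there, but a smaller one. Whether a standard hardness hypothesis yields the whole curve remains open. Our running time is also a polynomial of high degree, and we have not tested the estimator on real images.
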